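# Weights, redundancy and the limits of ℓ¹ sparse recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Davies and Gribonval showed that iteratively reweighted ℓ¹ minimisation cannot improve uniform sparse recovery when the dictionary has a one-dimensional null space. On the same dictionaries, one well chosen fixed weighting is as good as ℓ⁰ minimisation. We ask what becomes of these two facts when the null space has dimension $r$.**

**For fixed weights the answer is exact. Every dictionary of spark $d>2m$ admits a weighting that recovers all $m$-sparse vectors if and only if $d\ge 2(m-1)r+2$. Behind this lies a sharp normal form: changing the observation metric and normalising the atoms always brings the coherence down to $1/\lceil (d-1)/r\rceil$.**

**For adaptive weights, two iterates never improve uniform recovery, and neither does $\ell^p$ reweighting with a bounded preset smoothing sequence. With data-dependent smoothing, however, three iterates can raise the recoverable sparsity from one to a constant fraction of the dimension, already for $r=2$. They can also succeed where every fixed weighting fails.**

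## I. Introduction and state of the art

Let $\Phi\in\mathbb R^{M\times N}$ be a dictionary of rank $M<N$, with null space $\mathcal N(\Phi)$. Its *redundancy* is $r=N-M$. Its *spark* $d$ is the smallest support size of a nonzero null vector, and it is in *general position* if $d=M+1$. We write $y_\Omega$ for the restriction of a vector to an index set $\Omega$, and $\Phi_\Omega$ for the corresponding columns.

Given a positive diagonal matrix $W=\operatorname{diag}(w_i)$ and $0<p\le1$, consider

$$\hat y\in\operatorname*{argmin}_y\|Wy\|_p\quad\text{s.t.}\quad\Phi y=\Phi y^\star.\tag{1}$$

Every $y^\star$ supported in $\Omega$ is the unique solution of (1) exactly when

$$\|Wz_\Omega\|_p<\|Wz_{\Omega^c}\|_p\quad\text{for all nonzero }z\in\mathcal N(\Phi).\tag{2}$$

If (2) holds for all $|\Omega|\le m$ with $p=1$, then it does so for every $p\le1$ [2]. No method recovers all $m$-sparse vectors unless $d>2m$.

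The restricted isometry constant $\delta_k(\Phi)$ is the largest value of $|\|\Phi y\|_2^2-1|$ over $k$-sparse unit vectors. For unit-norm atoms, $\delta_2$ equals the coherence $\mu$, the largest absolute inner product of two distinct atoms.

### A. Known results on weighted recovery

Davies and Gribonval [1] found dictionaries with $\delta_{2m}$ arbitrarily close to $1/\sqrt2$ on which ℓ¹ recovery fails, and Cai and Zhang [3] proved this value sharp. These dictionaries are *minimally redundant*, meaning $r=1$.

The paper [1] also studies iterations in which $\hat y^{(n)}$ solves (1) with $p=1$ and nonnegative weights $W_n$. Such a scheme is *admissible* if $W_1=\mathrm{Id}$ and $W_{n+1}$ takes its largest value wherever $\hat y^{(n)}$ vanishes. The standard example [4], [5] is

$$W_{n+1}(i,i)=\big(1+|\hat y^{(n)}_i|/\varepsilon_n\big)^{p-1},\qquad 0\le p<1.\tag{3}$$

As in [1], ties between minimisers are resolved against the algorithm.

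For $r=1$, every admissible scheme fails on every support on which ℓ¹ fails [1]. That paper leaves undecided whether uniform recovery can improve on other dictionaries. Later work proves gains for certain random signals [6], and shows that related iterations do at least as well as ℓ¹ on each support [7].

Yet minimally redundant dictionaries are the easiest ones for *fixed* weights. If $z$ spans the null space, taking $w_i=1/|z_i|$ on its support gives (2) for all $|\Omega|<d/2$. So at $r=1$ fixed weights achieve everything and adaptive weights nothing. How does this depend on $r$?

Weights for a given matrix have been optimised numerically by Juditsky and Nemirovski [8] and, in robust regression, by Giloni, Simonoff and Sengupta [9]. The best general guarantee we know comes from the radial isotropic position of Barthe and Forster [10], [11], which was applied to ℓ¹ regression in [12].

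Call $A\Phi W^{-1}$ *equivalent* to $\Phi$ if $A$ is invertible and $W$ is positive diagonal. By [11], a dictionary in general position is equivalent to a unit-norm tight frame. Its Gram matrix is $\frac NM(\mathrm{Id}-P)$, where $P$ is an orthogonal projector with diagonal $r/N$, so $\mu\le r/M$. The criterion $\mu<1/(2m-1)$ of [13] then provides good weights when $M>(2m-1)r$.

### B. New results

We first determine exactly how much spark fixed weights require.

*Theorem 1:* Let $r,m\ge1$, $d\ge2$ and $0<p\le1$. Every dictionary of redundancy $r$ and spark $d$ admits a weighting for which (1) recovers all $m$-sparse vectors if and only if

$$d>2m\quad\text{and}\quad d\ge2(m-1)r+2.\tag{4}$$

Under (4), one weighting serves for all $p$. For rational $\Phi$ it can be computed in polynomial time.

By Donoho's correspondence [14], this is also a statement about polytopes. Any $N>M$ vectors in general position in $\mathbb R^M$ can be rescaled so that they and their negatives are the vertices of an $m$-neighbourly centrally symmetric polytope if and only if $M\ge2m$ and $M>2(m-1)(N-M)$. This settles a centrally symmetric analogue of McMullen's problem on projective images of point sets [15].

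Theorem 1 rests on a normal form. The Euclidean structure of the observation space affects $\delta_k$ but not sparse recovery, as stressed in [1]. It is therefore natural to optimise over it.

*Theorem 2:* Let $r\ge1$, $d\ge2$ and $q=\lceil(d-1)/r\rceil$.

- Every dictionary of redundancy $r$ and spark $d$ is equivalent to a unit-norm dictionary $\Psi$ with $\mu(\Psi)\le1/q$, and hence with $\delta_k(\Psi)\le(k-1)/q$ for all $k$.
- For every $\epsilon>0$ there is a dictionary of redundancy $r$ and spark $d$ such that every equivalent unit-norm $\Psi$ has $\delta_k(\Psi)\ge(k-1)/q-\epsilon$ for $2\le k\le q+1$.

For example, let $M\ge2$. Any $2M-1$ lines through the origin of $\mathbb R^M$ in general position have an invertible linear image in which all angles are at least $60^\circ$. The tight frame bound gives only $\mu\le1-1/M$ here. For $2M$ lines, no positive angle can be guaranteed.

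We turn next to adaptive weights. Part of the negative result of [1] holds at every redundancy.

*Theorem 3:* Let $\Phi$ be any dictionary and $\Omega$ a support on which ℓ¹ recovery fails. There is a vector $y^\star$ supported in $\Omega$ with the following properties.

- No admissible scheme recovers $y^\star$ within two iterates.
- For any bounded positive sequence $(\varepsilon_n)$ fixed in advance and all large $\lambda$, rule (3) applied to $\lambda y^\star$ stays at one wrong vector forever.

Now let $\varepsilon_n$ be the $(m+1)$th largest modulus in $\hat y^{(n)}$, and stop when $\varepsilon_n=0$. We call (3) with this choice the *self-scaled rule*. Smoothing by an order statistic goes back to [4] and [16].

*Theorem 4:* Let $0\le p<1$. The self-scaled rule recovers every $m$-sparse vector within three iterates on each of the following dictionaries.

- For every $m\ge2$, a dictionary with $r=2$ and $N\le C_pm$ on which ℓ¹ minimisation fails for a 2-sparse vector.
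- For every $m\ge400$ divisible by 4, a dictionary on which every fixed weighted ℓ¹ minimisation fails for some $m$-sparse vector.

The first example is minimal in three respects. Redundancy one is excluded by [1], and two iterates by Theorem 3. Failure on a 1-sparse vector cannot be repaired either: the atom concerned is then a combination of the others with coefficients of ℓ¹ norm at most one, so some minimiser avoids it at every step.

## II. Fixed weights from packings of bases

We work under a condition that is weaker than a bound on the spark:

$$|E|>q\dim\mathcal N(\Phi_E)\quad\text{for every nonempty index set }E.\tag{5}$$

It holds for every positive integer $q\le\lceil(d-1)/r\rceil$. Indeed, suppose $k=\dim\mathcal N(\Phi_E)\ge1$. Some nonzero null vector supported in $E$ vanishes at $k-1$ indices of $E$, so
$$|E|\ge d+k-1\ge(q-1)r+k+1>qk.$$

*Proposition 1:* Under (5), $\Phi$ is equivalent to a unit-norm dictionary with coherence at most $1/q$.

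We construct the new Gram matrix explicitly. For $q=1$ the construction reduces to the classical determinantal formula for an orthogonal projector [17]. The gain comes from using $q$ disjoint bases at once.

*Proof:* Let the columns of $U\in\mathbb R^{N\times r}$ span $\mathcal N(\Phi)$, and let $u_1,\dots,u_N$ be its rows. Then
$$\dim\mathcal N(\Phi_E)=r-\dim\operatorname{span}\{u_i:i\notin E\}.$$
A *base* is a set $B$ of $r$ indices whose rows are independent. A null vector can be prescribed freely on a base, and is then determined. A *packing* is a tuple $\pi=(B_1,\dots,B_q)$ of disjoint bases. Put
$$D(\pi)=\prod_{t=1}^q|\det(u_j)_{j\in B_t}|.$$
Edmonds' theorem [18] says that a packing exists if and only if $|E|\ge q(r-\dim\operatorname{span}\{u_i:i\notin E\})$ for all $E$. This holds by (5).

*Step 1: exchanges.* Suppose $\pi$ misses the index $i$. For each $t$, write
$$u_i=\sum_{j\in B_t}c_j(\pi,i)u_j,\qquad a(\pi,i,t)=e_i-\sum_{j\in B_t}c_j(\pi,i)e_j.$$
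The vector $a(\pi,i,t)$ is orthogonal to $\mathcal N(\Phi)$. Set $c_j(\pi,i)=0$ if $\pi$ misses $j$.

If $j\in B_t$ and $c_j=c_j(\pi,i)\ne0$, replacing $j$ by $i$ gives a packing $\pi^{ij}$ that misses $j$. By Cramer's rule,

$$D(\pi^{ij})=|c_j|D(\pi),\qquad a(\pi^{ij},j,t)=-a(\pi,i,t)/c_j.\tag{6}$$

*Step 2: every index can be freed by exchanges.* Fix a packing, and let $E$ be the set of indices covered by all packings reachable from it. The sets $E\cap B_t$ do not change under exchanges.

If a reachable packing misses $i$, then $c_j(\pi,i)=0$ for all $j\in E$. Hence $V_t=\operatorname{span}\{u_j:j\in B_t\setminus E\}$ contains $u_i$ and is also unchanged by exchanges. Every $i\notin E$ is missed at some stage, so $V_t=\operatorname{span}\{u_i:i\notin E\}$.

It follows that $|E\cap B_t|=\dim\mathcal N(\Phi_E)$ for each $t$. Thus $|E|=q\dim\mathcal N(\Phi_E)$, and (5) forces $E=\emptyset$.

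*Step 3: the Gram matrix.* Group together the triples $(\pi,i,t)$ that have the same $t$, the same set $B_t\cup\{i\}$, and the same bases $B_{t'}$ for $t'\ne t$. By (6), the vector $b=D(\pi)a(\pi,i,t)$ is the same up to sign throughout a group. The group has exactly one member for each $i$ in the support of $b$.

Define $G=\sum bb^T$, with one term per group. Then $G$ is positive semidefinite and
$$Ge_i=\sum_{\pi\text{ missing }i}D(\pi)^2\sum_{t=1}^q a(\pi,i,t).$$
Define weights, which are positive by Step 2, by

$$w_i^2=\sum_{\pi\text{ missing }i}D(\pi)^2.\tag{7}$$

Then $G_{ii}=qw_i^2$. For $j\ne i$, the map $\pi\mapsto\pi^{ij}$ is injective and its values miss $j$. So (6) and the Cauchy–Schwarz inequality give

$$|G_{ij}|\le\sum_{\substack{\pi\text{ missing }i\\ c_j(\pi,i)\ne0}}D(\pi)D(\pi^{ij})\le w_iw_j.\tag{8}$$

*Step 4: the null space.* Clearly $G$ vanishes on $\mathcal N(\Phi)$. Conversely, let $Gv=0$, so that $v$ is orthogonal to every $a(\pi,i,t)$. Given a packing, let $z\in\mathcal N(\Phi)$ agree with $v$ on $B_1$. Then $z_i=v_i$ at every missed index, so $z$ is unchanged by exchanges. Step 2 gives $v=z$.

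Therefore $G=q\,\Phi^TA^TA\Phi$ for some invertible $A$. The dictionary $\Psi=A\Phi W^{-1}$ has Gram matrix $W^{-1}GW^{-1}/q$, and (8) completes the proof. ■

With $q=2m-1$ we land exactly on the boundary $\mu=1/(2m-1)$, where coherence alone does not ensure recovery. The explicit weights let us decide this case.

*Proposition 2:* Let $m\ge2$ and $d>2m$, and let (5) hold with $q=2m-1$. Then the weights (7) satisfy (2) with $p=1$ for all $|\Omega|\le m$.

*Proof:* Let $z$ be a nonzero null vector with support $T$, and put $v=Wz$. From $Gz=0$ and (8) we get $q|v_i|\le\sum_{j\ne i}|v_j|$, that is, $|v_i|\le\|v\|_1/(2m)$.

Suppose (2) fails. After scaling, $|\Omega|=m$, $|v_i|=1$ on $\Omega$ and $\|v\|_1=2m$. Moreover, equality holds throughout (8) for $i\in\Omega$ and $j\in T\setminus\{i\}$.

For such a pair, $\pi\mapsto\pi^{ij}$ must therefore be a bijection from all packings missing $i$ onto all packings missing $j$, with $D(\pi^{ij})/D(\pi)=w_j/w_i$. By (6),

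$$|c_j(\pi,i)|=w_j/w_i,\qquad|c_i(\pi',j)|=w_i/w_j\tag{9}$$

for every $\pi$ missing $i$ and every $\pi'$ missing $j$.

Choose distinct $i,i'\in\Omega$ and a packing $\pi$ missing $i$. Since $z_i=\sum_{j\in B_t}c_jz_j$, (9) gives $\|v_{B_t}\|_1\ge1$ for each $t$. These $q$ numbers sum to at most $\|v\|_1-1=q$, so each equals 1. By (9) the packing covers $T\setminus\{i\}$. Since $|v_{i'}|=1$, the base $B$ containing $i'$ meets $T$ only in $i'$.

Now take any $j\in T\setminus\Omega$. The packing $\pi^{ij}$ misses $j$ and still contains $B$. Expanding $u_j$ in $B$ gives $z_j=c_{i'}(\pi^{ij},j)z_{i'}$, and (9) for the pair $(i',j)$ yields $|v_j|=1$.

Thus $|v_j|=1$ throughout $T$, so $|T|=2m$. This contradicts $d>2m$. ■

*Proof of Theorem 2:* The first part follows from Proposition 1 and Gershgorin's theorem.

For the second, let $M=d-1$ and $N=M+r\le(q+1)r$. Partition the indices into $r$ nonempty blocks of size at most $q+1$. Take the $N\times r$ matrix whose columns are the indicators of the blocks, and perturb each entry by at most $\eta$ so that all $r\times r$ minors are nonzero. Let $\mathcal N(\Phi)$ be its range. A nonzero null vector has at most $r-1$ zeros, so the spark is $d$.

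Let $\Psi=A\Phi W^{-1}$ have unit-norm atoms. Choose a block $I$ of largest total weight and put $x=W\mathbf 1_I/\sum_{i\in I}w_i$. Then $x$ lies within ℓ¹ distance $r\eta$ of $\mathcal N(\Psi)$. Hence $\|\Psi x\|_2\le r\eta$, while $\|x\|_2^2\ge1/(q+1)$.

Enlarge $I$ to $q+1$ indices and let $S$ be a uniformly random $k$-subset of them. Then
$$1-\delta_k\le\frac{\mathbb E\|\Psi x_S\|_2^2}{\mathbb E\|x_S\|_2^2}=1-\frac{k-1}{q}\Big(1-\frac{\|\Psi x\|_2^2}{\|x\|_2^2}\Big).$$
So $\delta_k\ge\frac{k-1}q\big(1-(q+1)r^2\eta^2\big)$, and it suffices to take $\eta$ small. ■

*Proof of Theorem 1:* Assume (4). For $m\ge2$ we have $\lceil(d-1)/r\rceil\ge2m-1$, so Proposition 2 applies. For $m=1$, take the atom norms as weights and $G=\Phi^T\Phi$; since $d>2$, the normalised dictionary has $\mu<1$. In both cases recovery for $p<1$ follows from [2].

To compute weights we use linear certificates, as in [8]. With $q=2m-1$, consider the polyhedral cone of tuples $(w,a^1,\dots,a^N)$ such that $w\ge0$, each $a^i$ lies in the row space of $\Phi$, and
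$$a^i_i=qw_i,\qquad|a^i_j|\le w_j\quad(j\ne i).$$
It contains the weights above, with $a^i=Ge_i/w_i$.

For a nonzero null vector $z$ and $|\Omega|\le m$, the linear function $w\mapsto\sum_{j\notin\Omega}w_j|z_j|-\sum_{j\in\Omega}w_j|z_j|$ is nonnegative on the cone and positive at that point. So is each coordinate $w_i$. All these functions are therefore positive on the relative interior, and linear programming finds a relative interior point in polynomial time.

Conversely, $d>2m$ is necessary for any method. Suppose $d\le2(m-1)r+1$. The blocks in the proof of Theorem 2 then have at most $2m-1$ elements.

Given $W$, choose a block $I$ maximising $\sum_{i\in I}w_i^p$, and scale this sum to 1. Let $z$ be the perturbed indicator of $I$, and let $\Omega$ consist of the $\min(m,|I|)$ heaviest indices in $I$. Then
$$\|Wz_\Omega\|_p^p-\|Wz_{\Omega^c}\|_p^p\ge\frac1{2m-1}-r\eta^p.$$
This is positive for small $\eta$, independently of $W$, so (2) fails. ■

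## III. Reweighted ℓ¹ beyond minimal redundancy

### A. Schemes that never gain

*Proof of Theorem 3:* Choose a null vector $z$ with $z_\Omega\ne0$ that minimises $\theta=\|z_{\Omega^c}\|_1/\|z_\Omega\|_1$. Then $\theta\le1$. Following [1], put $y^\star=z_\Omega$. Every feasible $y$ satisfies
$$\|y\|_1\ge\|y_\Omega\|_1+\theta\|y^\star-y_\Omega\|_1\ge\theta\|y^\star\|_1=\|z_{\Omega^c}\|_1.$$
So $-z_{\Omega^c}$ is an ℓ¹ minimiser. Among the minimisers supported in $\Omega^c$, choose a basic one $v$, so that the atoms on its support $T$ are independent. Take $\hat y^{(1)}=v$.

An admissible $W_2$ is maximal on $\Omega$. Hence $\|W_2v\|_1\le\|W_2y^\star\|_1$, which proves the first claim.

Since $\Phi_T$ is injective, there is $C>0$ with $\|h_T\|_1\le C\|h_{T^c}\|_1$ for all null vectors $h$. For large $\lambda$ and every $n$, the weights (3) computed from $\lambda v$ are at most $1/(2C)$ on $T$ and equal to 1 elsewhere. Adding a nonzero null vector $h$ to $\lambda v$ then raises the cost by at least $\|h_{T^c}\|_1/2>0$. So the iteration stays at $\lambda v$. ■

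### B. A gain at redundancy two

In our example, a wrong first iterate either exposes a large entry of the true support or causes the second iterate to expose one. Lowering the weight of that entry then gives recovery.

Fix integers $s\ge1$ and $m\ge2s$. For $h\in\mathbb R^2$, small $\gamma>0$ and $0\le\tau\le3\gamma$, define
$$\nu_\tau(h)=0.6\|h\|_\infty+(0.8-\gamma)|h_1-2h_2|+(0.6-\tau)|2h_1-h_2|.$$
Let $\Lambda=\{h:2h_1>h_2,\ 2h_2>h_1\}$.

*Lemma 1:* If $\gamma$ is small enough in terms of $s$, then:

- (a) off the line $\mathbb R(1,1)$, every subgradient of $\nu_0$ has $\ell^\infty$ norm at least $1+\gamma$;
- (b) on $\Lambda$, every subgradient of $\nu_{3\gamma}$ has $\ell^\infty$ norm at least $1+\gamma$;
- (c) $\nu_\tau(h)>(1+\gamma)\|h\|_1-|h_i|/(2s)$ for $h\ne0$, $i=1,2$ and $0\le\tau\le3\gamma$.

*Proof:* The even function $\nu_\tau$ is linear on each of the following sectors.

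| Sector | Gradient |
|---|---|
| $(1,-1)$ to $(2,1)$ | $(2.6-\gamma-2\tau,\ -2.2+2\gamma+\tau)$ |
| $(2,1)$ to $(1,1)$ | $(1+\gamma-2\tau,\ 1-2\gamma+\tau)$ |
| $(1,1)$ to $(1,2)$ | $(0.4+\gamma-2\tau,\ 1.6-2\gamma+\tau)$ |
| $(1,2)$ to $(-1,1)$ | $(-2+\gamma+2\tau,\ 2.8-2\gamma-\tau)$ |

On a boundary ray, the subgradients are the convex combinations of the two adjacent gradients.

For $\tau=0$, rows 1 and 2 have first coordinate at least $1+\gamma$. Rows 3 and 4 and the negative of row 1 have second coordinate at least $1+\gamma$. This gives (a). For $\tau=3\gamma$, rows 2 and 3 have second coordinate at least $1+\gamma$, which gives (b).

For $\gamma=\tau=0$, the function $\nu_0(h)-\|h\|_1$ is linear between the consecutive directions
$$(1,-1),\ (1,0),\ (2,1),\ (1,1),\ (1,2),\ (0,1),\ (-1,1),$$
where it takes the values $2.8,\ 1.6,\ 0,\ 0,\ 0.6,\ 1.8,\ 2.8$. It is thus nonnegative, and positive on the axes away from 0. So (c) holds at $\gamma=0$, and compactness of the unit circle extends it to small $\gamma$. ■

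Put $\omega=2^{p-1}$ and $\beta=3\gamma/(1-\omega)$. Fix $\gamma$ so that Lemma 1 holds and $\beta\le0.6$. Let $L=Km$ and $L'=K^2m$, where the integer $K$ is large in terms of $p$, $s$ and $\gamma$. Define a vector $z(h)$ with the following coordinates.

- The *head* has two halves: $s$ copies of $h_1/s$ and $s$ copies of $h_2/s$.
- The *upper tail* has $L$ copies of $\beta(2h_1-h_2)/L$ and $4m$ copies of $\beta h_1/L$.
- The *lower tail* has $L'$ copies of each of
$$\frac{0.3(h_1+h_2)}{L'},\quad\frac{0.3(h_1-h_2)}{L'},\quad\frac{(0.8-\gamma)(h_1-2h_2)}{L'},\quad\frac{(0.6-\beta)(2h_1-h_2)}{L'}.$$

The whole tail has ℓ¹ norm $\nu_0(h)+4\beta|h_1|/K$. In particular, for large $K$,

$$\|\text{tail of }z(1,1)\|_1=2-\gamma+4\beta/K<2=\|\text{head of }z(1,1)\|_1.\tag{10}$$

*Proposition 3:* Let $\mathcal N(\Phi)=\{z(h):h\in\mathbb R^2\}$. The self-scaled rule recovers every $m$-sparse $y^\star$ within three iterates. If $y^\star$ vanishes somewhere on the head, the first iterate suffices.

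*Proof:* Write $\hat y^{(n)}=y^\star-z(h^{(n)})$. We will check that the cost at each step has the form

$$F(h)=\sum_{j\in\text{head}}w_j|y^\star_j-z_j(h)|+\nu_\tau(h)+R(h),\tag{11}$$

where $w_j\le1$, $0\le\tau\le3\gamma$, and $R$ is $\gamma/2$-Lipschitz for the ℓ¹ norm. This form has two consequences.

(A) The function $F-\nu_\tau$ is $(1+\gamma/2)$-Lipschitz. A minimiser $h$ of $F$ therefore also minimises $\nu_\tau(\cdot)+(1+\gamma/2)\|\cdot-h\|_1$. So $\nu_\tau$ has a subgradient at $h$ of $\ell^\infty$ norm less than $1+\gamma$.

(B) Suppose an index $j$ in half $i$ of the head has $w_j\le1/2$ or $y^\star_j=0$. In moving from 0 to $h$, the sum in (11) then falls by at most $\|h\|_1-|h_i|/(2s)$. By Lemma 1(c), the only minimiser is $h=0$.

*The first iterate.* Here (11) holds with $\tau=0$. The remainder $R$ comes from the $4m$ copies of $\beta h_1/L$ and from at most $m$ tail indices in the support of $y^\star$. Its Lipschitz constant is $O(1/K)$.

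By (B), the last claim of the proposition follows. We may now assume that the support of $y^\star$ contains the head.

*The later weights.* Suppose the current iterate has parameter $h\ne0$, and put
$$\varepsilon=\frac{\beta}{L}\max(|2h_1-h_2|,|h_1|)\in\Big[\frac{\beta\|h\|_\infty}{3L},\frac{3\beta\|h\|_\infty}{L}\Big].$$
Off the support of $y^\star$, the lower tail entries have modulus at most $9\varepsilon/(\beta K)<\varepsilon$. So at most $m$ entries of the iterate exceed $\varepsilon$ in modulus, and at least $m+1$ attain it. Thus $\varepsilon_n=\varepsilon>0$.

Off the support of $y^\star$, the lower tail receives weights $1-O(1/(\beta K))$. The first group of the upper tail receives a common weight $t\in[\omega,1]$. For large $K$ the next cost therefore has the form (11), with $\tau=\beta(1-t)$. If $h$ is a multiple of $(1,1)$, then $t=\omega$ and $\tau=3\gamma$.

Call $h\ne0$ *revealing* if $|y^\star_j-z_j(h)|\ge\|h\|_\infty/(10s)$ for some head index $j$. That entry is at least $K\varepsilon/(30s\beta)$, so its next weight is at most $1/2$ when $K$ is large. By (B), the iterate after a revealing one is $y^\star$.

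*The second iterate.* By (A) and Lemma 1(a), $h^{(1)}$ is a multiple of $(1,1)$. If it is zero or revealing, we are done. Otherwise, since the rule commutes with scaling, we may assume $h^{(1)}=(1,1)$. Then $sy^\star_j\in(0.9,1.1)$ throughout the head. Let $a=(a_1,a_2)$ consist of one such value from each half.

The second cost has $\tau=3\gamma$, so $h^{(2)}\notin\Lambda$ by (A) and Lemma 1(b). Both $2a_1-a_2$ and $2a_2-a_1$ exceed $0.7$. Hence $\|a-h^{(2)}\|_\infty\ge0.7/3$, and
$$\|h^{(2)}\|_\infty\le1.1+\|a-h^{(2)}\|_\infty\le6\|a-h^{(2)}\|_\infty.$$
So $h^{(2)}$ is zero or revealing, and recovery occurs by the third iterate. ■

Taking $s=1$ proves the first part of Theorem 4. Indeed, $K$ then depends only on $p$, and (10) shows that ℓ¹ fails on the 2-sparse head of $z(1,1)$.

### C. A gain that no fixed weighting achieves

We join many copies of $z(h)$ so that every index lies in one head and in the tails of other copies.

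*Proof of Theorem 4, second part:* Let $s=m/2$, which is even and at least 200. Split the head of $z(h)$ into $s$ pairs, each within one half. Split each of the six tail groups into pairs, and number these pairs consecutively $b=1,\dots,P$. Each group contains a multiple of $s$ pairs.

Take $J>2^{P+1}$, and let the index set consist of disjoint heads $H_g$, $g\in\mathbb Z_J$. Define $z^g(h)$ by placing the head of $z(h)$ on $H_g$, and placing tail pair $b$, with its second entry negated, on pair $b\bmod s$ of $H_{g+2^b}$. Let $\mathcal N(\Phi)$ be the span of all the $z^g(h)$.

The nonzero differences $2^b-2^{b'}$ are distinct modulo $J$, so two copies share at most six indices. Tail pairs sum to zero. The entries of $\sum_gz^g(h^g)$ on half $i$ of $H_g$ therefore sum to $h^g_i$, which gives

$$\Big\|\sum_gz^g(h^g)\Big\|_1\ge\sum_g\|h^g\|_1.\tag{12}$$

*Fixed weights fail.* Add the moduli of the tails of $z^g(1,1)$ over all $g$. The result is a constant vector, whose value is less than $1/s$ by (10). The same sum for the heads is the constant $1/s$. So for every $W$, some $z^g(1,1)$ violates (2) with $p=1$ and $\Omega=H_g$, a set of size $m$.

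*Reweighting succeeds.* Let $y^\star$ have support $\Omega$, with $|\Omega|\le m$. Put
$$\mathcal A=\{g:|H_g\cap\Omega|\ge s/4\},$$
so that $|\mathcal A|\le8$. Let $Z$ be the union of $\Omega$ and the index sets of the copies in $\mathcal A$. For $g\notin\mathcal A$ and $h\ne0$,
$$\|z^g(h)_Z\|_1\le\Big(\frac14+\frac{48}s+O(1/K)\Big)\|h\|_1<\frac12\|h\|_1.$$
The three terms account for the head indices in $\Omega$, the shared indices, and the tail indices in $\Omega$.

By (12), every nonzero combination $v$ of copies outside $\mathcal A$ satisfies $\|v_Z\|_1<\|v_{Z^c}\|_1$. If the weights are at most 1, and equal to 1 off $Z$, deleting such a component from a feasible vector lowers its cost. By induction, every iterate is supported in $Z$ and differs from $y^\star$ only by copies in $\mathcal A$.

If $\mathcal A$ is empty, we are done. If $\mathcal A=\{g\}$, either $\Omega=H_g$ or $y^\star$ vanishes somewhere on $H_g$. Proposition 3 applies in both cases.

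Finally, let $|\mathcal A|\ge2$ and consider the first iterate. Fix $g\in\mathcal A$, freeze the other parameters at their optimal values, and put
$$y'=y^\star-\sum_{g'\in\mathcal A\setminus\{g\}}z^{g'}(h^{g'}).$$
On the indices of copy $g$, the vectors $y'$ and $y^\star$ differ in at most 42 places.

Another head contains at least 50 elements of $\Omega$. Hence at least 50 indices of $H_g$ lie outside $\Omega$, and at least 44 elements of $\Omega$ lie outside copy $g$. The restriction of $y'$ to copy $g$ is therefore $m$-sparse and vanishes somewhere on its head. Proposition 3 gives $h^g=0$. This holds for each $g\in\mathcal A$, so the first iterate is $y^\star$. ■

## IV. Fixed or adaptive?

Neither kind of weighting dominates the other. Fixed weights succeed on the dictionaries of [1], where every admissible scheme fails. The self-scaled rule succeeds on the last dictionary above, where every fixed weighting fails. Minimal redundancy is exceptional on both counts: the sparsity that fixed weights guarantee falls roughly as $d/(2r)$, while the obstruction to adaptive gains disappears at $r=2$.

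These results concern noiseless worst cases. For dictionaries in general position, Theorem 2 gives coherence bounded away from one only when $N<2M$, and it shows that this restriction is unavoidable. The dictionaries of Theorem 4 are designed for the purpose, and we make no claim about random ones.

Theorems 3 and 4 do separate two choices in $\ell^p$ reweighting. With a bounded preset smoothing sequence, no value of $p$ improves uniform recovery on any dictionary. With smoothing taken from the current iterate, every $p<1$ can.
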